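\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{parskip}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CWGD}{\mathrm{CWGD}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\avg}[1]{\langle#1\rangle}

\title{\textbf{SGD under Curvature-Weighted Modulation:\\
A Counterexample and a Short Proof of the Corrected Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
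\maketitle

\begin{abstract}
A smaller learning rate lowers the noise floor of SGD and slows the approach to it. Hamza and Goel (2026) state that, on quadratics with Gaussian noise, a learning rate modulated by \emph{Curvature-Weighted Gradient Diversity} (CWGD) with strength $\alpha$ divides the floor by $1+\alpha$ and keeps the unmodulated contraction rate. That theorem cannot be proved as stated: \textbf{it is false for every $\alpha>0$}. At the recommended value $\alpha=1$ it fails after one step in one dimension.

We prove a corrected theorem under the same hypotheses, from one exact scalar recursion. Its contraction coefficient is the best possible. Its floor is the stated one, with the same constant, whenever $\alpha\le1$ or $d(B-1)\ge8$, where $d$ is the dimension and $B$ the batch size. This covers every setting that the proposed algorithm allows, and the threshold $8$ is sharp. If the reference value of CWGD is replaced by its mean, the original inequality holds unchanged on an explicit range of $\alpha$.
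\end{abstract}

\section{Introduction}
\label{sec:intro}

Error bounds for SGD on strongly convex problems have two terms: a contraction of the initial error, and a floor due to noise. The learning rate trades one against the other. It is natural to ask whether a rate that reacts to the observed noise can improve this trade.

\citet{hamza2026} propose the rate $\eta_t=\bar\eta/(1+\alpha r_t)$. Here $r_t$ compares the curvature-weighted spread of the gradients in batch $t$ with the spread in a reference batch. Write $\Delta_t=f(x_t)-f(x^*)$. In the quadratic model recalled in Section~\ref{sec:cwgd}, their Theorem~4.1 asserts that, for all $\alpha\ge0$ and $T\ge1$,
\begin{equation}
  \E\Delta_T\;\le\;(1-\mu\bar\eta)^T\Delta_0
  +\frac{\bar\eta\,\sigma^2\,\Tr(H)}{2\mu B(1+\alpha)}.
  \label{eq:claim}
\end{equation}

There is a direct way to analyse this schedule. The spread of a batch does not depend on the iterate, and for Gaussian noise it is independent of the batch mean. Once the reference batch is fixed, the method is therefore SGD with i.i.d.\ learning rates that are independent of the noise in the updates. Each coordinate of the expected error obeys an affine recursion that can be solved exactly. The solution shows that the first term of \eqref{eq:claim} is wrong, and that the second is right in all but a few low-dimensional cases.

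\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.5em]
  \item We prove a corrected bound with the optimal contraction coefficient (Theorem~\ref{thm:main}), and estimate that coefficient explicitly (Corollary~\ref{cor:rate}).
  \item We prove \eqref{eq:claim} itself when the reference value is replaced by its mean and $\alpha^2\le1-\mu\bar\eta$ (Corollary~\ref{cor:mean}).
  \item We disprove \eqref{eq:claim} for every $\alpha>0$, and show that its floor also fails for large $\alpha$ when $d(B-1)\le7$ (Section~\ref{sec:counter}).
\end{enumerate}

\paragraph{What this paper does not claim.}
We do not give a simpler proof of the original statement at full strength, since that statement is false. The simplification is in the method: an identity replaces the limiting and steady-state approximations of the original argument. We do not examine the original experiments.

\section{Background and Related Work}
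\label{sec:background}

\subsection{SGD on noisy quadratics}
Bounds of the form \eqref{eq:claim} for a constant rate are surveyed by \citet{bottou2018}. Solving for the second moment one coordinate at a time is the usual treatment of the noisy quadratic model \citep{schaul2013,zhang2019}. Our recursion is that one, with the rate and its square replaced by their conditional means.

\subsection{Gradient diversity and random learning rates}
\citet{yin2018} use gradient diversity to study batch sizes. The curvature-weighted measure and the schedule are due to \citet{hamza2026}. Theirs is the closest work, and we know of no other proof or correction of \eqref{eq:claim}. \citet{musso2020} studies uniformly distributed learning rates through a diffusion approximation. Here the calculation is exact, and the rates are coupled through the reference batch.

\subsection{Gaussian tools}
We use the classical independence of the Gaussian sample mean and sample variance. We also use integration by parts, $\E[zF(z)]=\E[F'(z)]$ for standard normal $z$ and smooth $F$ with bounded derivative \citep{stein1981}. The one-variable case of Proposition~\ref{prop:moment} is equivalent to the lower bound of \citet{birnbaum1942} for Mills' ratio. The last step of its proof is the standard moment argument for ``new better than used'' distributions \citep{barlow1975}.

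\section{Curvature-Weighted Gradient Diversity}
\label{sec:cwgd}

\subsection{Definition}
\label{sec:model}

The model is that of \citet{hamza2026}. Let $f(x)=\frac12x^\top Hx-b^\top x$, where $H=\diag(\lambda_1,\dots,\lambda_d)$ and $0<\mu\le\lambda_k\le L$, and let $x^*=H^{-1}b$. A batch at $x$ consists of $B\ge2$ gradients $g_i=Hx-b+\varepsilon_i$, with mean $\bar g=Hx-b+\bar\varepsilon$. All the $\varepsilon_i$, in all batches, are independent $\mathcal N(0,\sigma^2I)$ vectors, with $\sigma>0$.

\begin{definition}[CWGD and the modulated schedule]
The diversity of a batch is
\[
  \CWGD=\frac{2}{B(B-1)}\sum_{i<j}\norm{H^{-1/2}(g_i-g_j)}^2 .
\]
Fix $x_0\in\R^d$, $\alpha\ge0$ and $0<\bar\eta\le1/(2L)$. Batch $0$ supplies the reference value $\CWGD_0$. For $t\ge1$, batch $t$ is drawn at $x_{t-1}$, and
\[
  x_t=x_{t-1}-\eta_t\bar g_t,\qquad
  \eta_t=\frac{\bar\eta}{1+\alpha r_t},\qquad
  r_t=\frac{\CWGD_t}{\CWGD_0}.
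\]
\end{definition}

A separate reference batch is what their Algorithm~1 uses. Their theorem can also be read as taking the first step with the reference batch. Our results hold under both readings (Remark~\ref{rem:shared}).

\subsection{The law of the learning rates}

Put $n=d(B-1)$. Let $w_1,\dots,w_n\in(0,1]$ list the numbers $\mu/\lambda_k$, each $B-1$ times, and set
\[
  \nu=\sum_jw_j=(B-1)\,\mu\,\Tr(H^{-1}),\qquad
  Y_t=\frac{\CWGD_t}{2\sigma^2\Tr(H^{-1})}.
\]

\begin{proposition}[Independence]
\label{prop:indep}
The variables $Y_0,Y_1,\dots,\bar\varepsilon_0,\bar\varepsilon_1,\dots$ are mutually independent. Each $Y_t$ has the law of $Y=\nu^{-1}\sum_{j=1}^nw_jz_j^2$, where the $z_j$ are independent standard normals. In particular $\E Y_t=1$.
\end{proposition}
\begin{proof}
Since $g_i-g_j=\varepsilon_i-\varepsilon_j$, we have
$\CWGD=\frac{2}{B-1}\sum_k\lambda_k^{-1}\sum_i(\varepsilon_{ik}-\bar\varepsilon_k)^2$.
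The projections of $(\varepsilon_{ik})_{i\le B}$ onto $(1,\dots,1)$ and onto its orthogonal complement are independent. The first determines $\bar\varepsilon_k$. The squared length of the second is the inner sum, which thus has law $\sigma^2\chi^2_{B-1}$. Different coordinates and batches use independent noise.
\end{proof}

Given $Y_0=y$, the ratios $\eta_t/\bar\eta$ are therefore independent copies of
\begin{equation}
  s=\frac1{1+Q},\qquad\text{where}\quad
  Q=\frac{\alpha Y}{y}=\sum_ja_jz_j^2,\quad a_j=\frac{\alpha w_j}{\nu y}.
  \label{eq:s}
\end{equation}
We write $m_1=\E s$ and $m_2=\E s^2$. Both are functions of $y$, and $0<m_2\le m_1\le1$. This trivial comparison suffices for $\alpha\le\frac12$. To reach $\alpha=1$ we use a better one.

\begin{proposition}[Moment comparison]
\label{prop:moment}
For any $a_1,\dots,a_n\ge0$, we have $2m_2\le m_1+m_1^2$.
\end{proposition}
\begin{proof}
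We have $\E e^{-uQ}=P(u)^{-1/2}$ with $P(u)=\prod_j(1+2a_ju)$. Also $s=\int_0^\infty e^{-u(1+Q)}du$ and $s^2=\int_0^\infty ue^{-u(1+Q)}du$. Take expectations and substitute $v=\int_0^uP^{-1/2}$, which ranges over an interval $[0,V)$ with $V\le\infty$. Put $\varphi(v)=e^{-u(v)}$ on $[0,V)$, and $\varphi=0$ beyond it. Then
\[
  m_1=\int_0^V\varphi\,dv,\qquad m_2=\int_0^Vu\,\varphi\,dv .
\]
Now $u'=\sqrt{P(u)}$, so $u''=P'(u)/2$ is nonnegative and nondecreasing. Hence both $u$ and $u'$ are convex. Since $u'(0)=1$, the trapezoid bound for $u=\int_0^vu'$ gives $2u\le v(u'+1)$. Since $u(0)=0$, the function $u$ is superadditive, so $\varphi(v_1+v_2)\le\varphi(v_1)\varphi(v_2)$. Therefore
\[
  2m_2\le\int_0^Vvu'\varphi\,dv+\int_0^Vv\varphi\,dv
  =m_1+\int_0^\infty\!\!\int_0^\infty\varphi(v_1+v_2)\,dv_1dv_2
  \le m_1+m_1^2 .
\]
The first integral was taken by parts, using $u'\varphi=-\varphi'$ and $v\varphi\le ue^{-u}\to0$ as $v\to V$.
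\end{proof}

\section{Main Theoretical Result}
\label{sec:theory}

\begin{theorem}[Corrected convergence bound]
\label{thm:main}
In the setting of Section~\ref{sec:model}, let $\Gamma_T=\E\prod_{t=1}^T(1-\mu\eta_t)^2$. If $\alpha\le1$ or $d(B-1)\ge8$, then for all $T\ge1$,
\begin{equation}
  \E\Delta_T\;\le\;\Gamma_T\,\Delta_0
  +\frac{\bar\eta\,\sigma^2\,\Tr(H)}{2\mu B(1+\alpha)}.
  \label{eq:main}
\end{equation}
In the remaining case the bound holds with $2$ in place of $1+\alpha$. If $\mu=\min_k\lambda_k$, no coefficient smaller than $\Gamma_T$ is valid for all $x_0$, whatever constant is used as the floor.
\end{theorem}

\begin{proof}
Appendix~\ref{app:proof} gives every step; here is the outline. Condition on $Y_0$, and put $q_k=\lambda_k\bar\eta$ and $K=\bar\eta\sigma^2/(2B)$. By Proposition~\ref{prop:indep}, the expected error in coordinate $k$ satisfies
\[
  U_t=(1-2q_km_1+q_k^2m_2)\,U_{t-1}+Kq_km_2 .
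\]
The homogeneous part gives $\Gamma_T$. The fixed point is at most $\frac23Km_2/m_1$, hence at most $K(1+m_1)/3$ by Proposition~\ref{prop:moment}. For $\alpha\le1$, the symmetry between $Y_0$ and $Y_1$ gives $\E m_1\le1/(1+\alpha)$, and the floor follows. For larger $\alpha$, an integration by parts replaces Proposition~\ref{prop:moment}.
\end{proof}

\begin{remark}[Two gaps in the original argument]
Step~3 of Appendix~A in \citet{hamza2026} assumes that $r_t\to1$. In fact the $r_t$ are i.i.d.\ and nonconstant given $Y_0$, so they do not converge. The same step uses $1-\mu\bar\eta/(1+\alpha)\le1-\mu\bar\eta$, which fails for every $\alpha>0$.
\end{remark}

The next two results are proved in Appendix~\ref{app:cor}.

\begin{corollary}[Explicit contraction]
\label{cor:rate}
For all $\alpha\ge0$ and $T\ge1$,
\[
  \Gamma_T\le\E\Bigl[\Bigl(1-\frac{\mu\bar\eta\min\{1,Y_0\}}{1+\alpha}\Bigr)^{2T}\Bigr]
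  \le2\Bigl(1+\frac{4\mu\bar\eta\,T}{(1+\alpha)\nu}\Bigr)^{-\nu/2}.
\]
In particular, if $\alpha\le1$ or $d(B-1)\ge8$, then $\limsup_T\E\Delta_T$ is at most the floor in \eqref{eq:claim}.
\end{corollary}

As $\nu\to\infty$ the last bound tends to $2e^{-2\mu\bar\eta T/(1+\alpha)}$. For large batches and $\alpha\le1$, the decay is thus close to the claimed one, or faster, over any fixed horizon.

\begin{corollary}[The original inequality with a deterministic reference]
\label{cor:mean}
Replace $\CWGD_0$ in the schedule by its mean $2\sigma^2\Tr(H^{-1})$. If $\alpha^2\le1-\mu\bar\eta$, then \eqref{eq:claim} holds for all $d\ge1$, $B\ge2$ and $T\ge1$.
\end{corollary}

\section{Counterexamples to the Original Bound}
\label{sec:counter}

\subsection{One step at the recommended setting}

Take $f(x)=x^2/2$ on $\R$, with $\mu=L=\sigma=\alpha=1$, $B=2$, $\bar\eta=\frac12$ and $x_0=2$. Then $\eta_1=\frac12Y_0/(Y_0+Y_1)$ has mean $\frac14$ by symmetry, and it is independent of $\bar\varepsilon_1$. So $\E x_1=\frac32$, and
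\[
  \E\Delta_1\ge\tfrac12(\E x_1)^2=\tfrac{18}{16}.
\]
The right side of \eqref{eq:claim} is $\frac12\cdot2+\frac1{16}=\frac{17}{16}$. The same calculation applies if $r_1$ is exactly $1$.

\subsection{No geometric rate for any $\alpha>0$}

\begin{proposition}
\label{prop:norate}
Fix any instance of the model with $\alpha>0$. There are no constants $C,D<\infty$ and $\rho\in(0,1)$ such that $\E\Delta_T\le C\rho^T\Delta_0+D$ for all $T$ and $x_0$. In particular, \eqref{eq:claim} fails for some $T$ and $x_0$.
\end{proposition}
\begin{proof}
Let $x_0-x^*$ lie along the first axis. By \eqref{eq:exact}, $\E\Delta_T\ge\Delta_0\,\E[A_1(Y_0)^T]$, where $A_1(y)=\E(1-\lambda_1\bar\eta s)^2$. As $y\to0$ we have $s\to0$, so $A_1(y)\to1$. Every interval $(0,y)$ has positive probability under $Y_0$. Hence, for $\rho<\rho'<1$, the event $A_1(Y_0)\ge\rho'$ has probability $p>0$. Choose $T$ with $p\rho'^T>C\rho^T$, and let $\Delta_0\to\infty$.
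\end{proof}

\subsection{The threshold $8$ is sharp}

\begin{proposition}
\label{prop:nofloor}
Let $H=I$, $\mu=L=1$ and $n=d(B-1)\le7$. For all sufficiently large $\alpha$, the limit $\lim_T\E\Delta_T$ exceeds the floor in \eqref{eq:claim}.
\end{proposition}
\begin{proof}
That floor is $dK/(1+\alpha)$. By \eqref{eq:exact} and bounded convergence, the limit exists and is at least $dK\,\E[m_2/(2m_1)]$. So it suffices to show that $\liminf_{\alpha\to\infty}\E[\alpha m_2/m_1]>2$.

Fix $y$. As $\alpha\to\infty$, the variable $\alpha s$ increases to $y/Y$, where $Y\sim\chi^2_n/n$. If $n\le2$, then $\alpha m_2/m_1\ge\alpha m_1\to y\,\E Y^{-1}=\infty$. If $n\ge3$, then
\[
  \frac{\alpha m_2}{m_1}=\frac{\E(\alpha s)^2}{\E(\alpha s)}
  \longrightarrow y\,\frac{\E Y^{-2}}{\E Y^{-1}}.
\]
This is infinite for $n=3,4$, and equals $yn/(n-4)\ge7y/3$ for $n=5,6,7$. By Fatou's lemma and $\E Y_0=1$, the lower limit is at least $7/3$.
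\end{proof}

\section{Limitations}

\paragraph{1.~Gaussian additive noise.}
The recursion needs the spread of a batch to be independent of its mean and of the iterate. Other noise models can produce a cross term, which we do not control.

\paragraph{2.~A constant envelope.}
As in the original theorem, $\bar\eta$ is fixed. We prove nothing about the cosine envelope used in the original experiments.

\paragraph{3.~Very small problems.}
When $d(B-1)\le7$, we do not determine how far beyond $\alpha=1$ the original floor remains valid.

\section{Discussion}

The factor $1/(1+\alpha)$ reflects a smaller typical step. At $\alpha=1$ this can be made precise. By \eqref{eq:exact}, the limiting error in coordinate $k$ is $K\,\E[h/(2-q_kh)]$ with $h=m_2/m_1$. We have $\E h\ge\E m_1=\frac12$, and $h/(2-q_kh)$ is increasing and convex on $[0,1]$. So the limit is at least its value at $h=\frac12$, which is the limiting error of SGD with the constant rate $\bar\eta/2$. In this model, halving the rate gives a floor at least as low as modulating it.

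\section{Conclusion}

Given its reference batch, CWGD-modulated SGD on a Gaussian quadratic model is exactly solvable. The solution confirms the floor stated by \citet{hamza2026} throughout the range of their algorithm. It also shows that their contraction factor must be replaced by $\Gamma_T$, because one unusually small reference value slows every later step.

\appendix

\section{Complete Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Put
\[
  q_k=\lambda_k\bar\eta\le\tfrac12,\qquad
  K=\frac{\bar\eta\sigma^2}{2B},\qquad
  \tau=\frac{\Tr(H)}{\mu d}\ge1.
\]
The floor in \eqref{eq:main} is then $dK\tau/(1+\alpha)$.

\paragraph{Step 1: The exact recursion.}
The error $e_t=x_t-x^*$ satisfies $e_{t,k}=(1-\lambda_k\eta_t)e_{t-1,k}-\eta_t\bar\varepsilon_{t,k}$. Given $Y_0$, the variables $e_{t-1}$, $\eta_t$ and $\bar\varepsilon_t$ are independent by Proposition~\ref{prop:indep}, and $\bar\varepsilon_{t,k}\sim\mathcal N(0,\sigma^2/B)$. So $U_{t,k}=\frac12\lambda_k\E[e_{t,k}^2\mid Y_0]$ satisfies
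\[
  U_{t,k}=A_kU_{t-1,k}+Kq_km_2,\qquad
  A_k=\E(1-q_ks)^2=1-q_k(2m_1-q_km_2)\in(0,1).
\]
Hence
\begin{equation}
  U_{T,k}=A_k^T\,U_{0,k}+(1-A_k^T)\,\frac{Km_2}{2m_1-q_km_2}.
  \label{eq:exact}
\end{equation}
We have $\E A_k^T=\E\prod_t(1-\lambda_k\eta_t)^2\le\Gamma_T$. Summing over $k$ and averaging over $Y_0$ gives
\begin{equation}
  \E\Delta_T\le\Gamma_T\Delta_0+dK\,\E R(Y_0),\qquad
  R=\frac{m_2}{2m_1-m_2/2}.
  \label{eq:reduction}
\end{equation}
If $\lambda_k=\mu$ and $e_0$ lies along axis $k$, then \eqref{eq:exact} gives $\E\Delta_T\ge\Gamma_T\Delta_0$. Letting $\Delta_0\to\infty$ shows that $\Gamma_T$ is optimal.

Since $m_2\le m_1$, we have $R\le\frac23$. This already proves the theorem for $\alpha\le\frac12$.

\paragraph{Step 2: The floor for every $d$ and $B$.}
Let $\alpha'=\min\{\alpha,1\}$ and $\gamma=1/(1+\alpha')\ge\frac12$. By Proposition~\ref{prop:moment},
\begin{equation}
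  R\le\frac{2m_2}{3m_1}\le\frac{1+m_1}{3}\le\frac{2\gamma+m_1}{3}.
  \label{eq:M1}
\end{equation}
The variable $W=Y_0/(Y_0+Y_1)$ has mean $\frac12$ by symmetry. As $\alpha'\le1$, the fraction below is concave in $W$, so Jensen's inequality gives
\[
  \E m_1(Y_0)\le\E\,\frac{W}{W+\alpha'(1-W)}\le\gamma .
\]
Thus $\E R\le\gamma\le\tau\gamma$. This proves \eqref{eq:main} for $\alpha\le1$, and the version with $2$ in place of $1+\alpha$ for $\alpha>1$.

\paragraph{Step 3: The floor for every $\alpha$ when $n\ge8$.}
Fix $Y_0=y$ and use the notation of \eqref{eq:s}. Integration by parts in $z_j$, applied to $z_js^2$, gives
\begin{equation}
  \E[z_j^2s^2]=m_2-4\,\E[a_jz_j^2s^3].
  \label{eq:stein}
\end{equation}
So the numbers $\E[z_j^2s^2]/m_2$ lie in $[0,1]$. Since $Qs\le1$, their sum is at least $n-4\ge n/2$. Scale them down to numbers $p_j\in[0,1]$ with $\avg p=\frac12$, where $\avg\cdot$ is the average over $j$. Put $S=\avg{wp}>0$. From $w_j\le1$ and the Cauchy--Schwarz inequality,
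\[
  \avg w\le S+\tfrac12,\qquad
  \tau=\avg{1/w}\ge\avg{p/w}+\tfrac12\ge\frac1{4S}+\frac12=\frac{S+\frac12}{2S}.
\]
Therefore $\E[Ys^2]/m_2\ge S/\avg w\ge1/(2\tau)$. Since $s-s^2=Qs^2$, this says that $m_1-m_2\ge\alpha m_2/(2\tau y)$. Hence
\begin{equation}
  R\le\frac1{\frac32+\alpha/(\tau y)}\le\frac{\tau}{1+\alpha/y}
  \le\frac{\tau(1+\alpha y)}{(1+\alpha)^2},
  \label{eq:M2}
\end{equation}
where the last step uses $y+1/y\ge2$. As $\E Y_0=1$, we get $\E R\le\tau/(1+\alpha)$. With \eqref{eq:reduction}, this completes the proof. \hfill$\square$

\begin{remark}[Taking the first step with the reference batch]
\label{rem:shared}
\normalfont
Under this reading $\eta_1=\bar\eta/(1+\alpha)$. The mean noise of the reference batch is independent of $Y_0$, so only the first step of the recursion changes. Its multiplier becomes $(1-\lambda_k\eta_1)^2\ge\frac14$, and its additive term is at most $K/(2(1+\alpha)^2)$.

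Let $M$ be the last expression in \eqref{eq:M1} or \eqref{eq:M2}, as appropriate. In both cases $M\ge R$ and $M\ge1/(2(1+\alpha)^2)$. By induction on $t$, the noise part of $U_{t,k}$ is at most $KM$. Steps~2 and~3 bound $\E M$, so Theorem~\ref{thm:main} is unchanged. The lower bound in Proposition~\ref{prop:norate} loses at most a factor $4$, and the limit in Proposition~\ref{prop:nofloor} is the same.
\end{remark}

\section{Proofs of the Corollaries}
\label{app:cor}

For $0<q\le\frac12$, the function $Q\mapsto(1-q/(1+Q))^2$ has second derivative $2qs^3(3qs-2)<0$ on $Q\ge0$. Since $\E Q=\alpha/y$, Jensen's inequality gives
\begin{equation}
  \E(1-\mu\bar\eta s)^2\le\Bigl(1-\frac{\mu\bar\eta}{1+\alpha/y}\Bigr)^2
  \le\Bigl(1-\frac{\mu\bar\eta\min\{1,y\}}{1+\alpha}\Bigr)^2 .
  \label{eq:jensen}
\end{equation}
The right side also bounds $(1-\mu\eta_1)^2$ in the reading of Remark~\ref{rem:shared}.

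\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The first inequality follows from \eqref{eq:jensen} and conditional independence. With $\xi=2\mu\bar\eta T/(1+\alpha)$, its right side is at most $e^{-\xi}+\E e^{-\xi Y}$, and $e^{-\xi}\le\E e^{-\xi Y}$ by Jensen's inequality. Finally, since $w_j\le1$, Bernoulli's inequality gives
\[
  \E e^{-\xi Y}=\prod_j(1+2\xi w_j/\nu)^{-1/2}
  \le\prod_j(1+2\xi/\nu)^{-w_j/2}=(1+2\xi/\nu)^{-\nu/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Formula \eqref{eq:exact} now holds with $y=1$. By \eqref{eq:jensen}, $A_k\le(1-\mu\bar\eta/(1+\alpha))^2$. This is at most $1-\mu\bar\eta$ exactly when $\alpha^2\le1-\mu\bar\eta$, which gives the first term of \eqref{eq:claim}.

For the floor, multiply \eqref{eq:stein} by $a_j$ and sum over $j$. Since $\sum_ja_j=\alpha$ and $s\le1$, we get $m_1-m_2\ge\alpha m_2-4\alpha(m_1-m_2)$. So $c=2m_1/m_2$ satisfies $c\ge2+2\alpha/(1+4\alpha)$, and
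\[
  c-\mu\bar\eta\ge1+\alpha^2+\frac{2\alpha}{1+4\alpha}\ge1+\alpha,
\]
because $(1-\alpha)(1+4\alpha)\le\frac{25}{16}<2$. The function $\lambda\mapsto\lambda(c-\lambda\bar\eta)$ increases on $[\mu,L]$. Hence the noise term in \eqref{eq:exact} is at most
\[
  \frac{K}{c-\lambda_k\bar\eta}\le\frac{K\lambda_k}{\mu(c-\mu\bar\eta)}
  \le\frac{K\lambda_k}{\mu(1+\alpha)}.
\]
Summing over $k$ gives the second term of \eqref{eq:claim}.
\end{proof}

At $\alpha=0$ the reference value plays no role, so Corollary~\ref{cor:mean} applies to the original schedule. Together with Proposition~\ref{prop:norate}, this shows that the original statement holds for all $T$ and $x_0$ if and only if $\alpha=0$.

\end{document}
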